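# The complexity of singular value thresholding and support matrix machines on amplitude-encoded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Duan, Yuan, Liu, and Li for support matrix machines (SMMs) thresholds the singular values of an amplitude-encoded matrix. Its cost is logarithmic in the dimension but polynomial in the inverse of the smallest singular value it must resolve. We determine when this second factor can be removed, for matrices loaded by explicit circuits. First, consider nonuniform circuits with quantum advice that act on the row register. Such circuits can perform thresholding at every threshold, with size polynomial in the loading circuit and the inverse error, if and only if there are no EFI pairs (nonuniform and infinitely often secure), the basic resource of quantum cryptography. In the same model, this is equivalent to implementing all Helstrom measurements, or all Uhlmann transformations, of efficiently preparable states to inverse-polynomial accuracy. Second, consider the hinge-loss SMM without offset, with constant loss weight, constant prediction margin, and arbitrary nuclear-norm weight. Classification by this model lies in quantum statistical zero knowledge (QSZK), and for suitable constants it is QSZK-hard under truth-table reductions.

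## I. INTRODUCTION

Quantum machine learning often stores a $p\times q$ matrix in the amplitudes of $\log_2(pq)$ qubits, in the hope of processing it about as fast as it can be loaded. Quantum principal component analysis [1] and quantum singular value transformation [2] achieve this for the large singular values of the matrix.

The support matrix machine [3] is a natural test of this hope. It is a classifier for matrix-valued data with a nuclear-norm penalty of weight $\tau$. Its training rests on singular value thresholding (SVT), which replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$. Duan, Yuan, Liu, and Li [4] gave a quantum SVT routine and used it to propose an exponentially faster SMM.

Their routine costs $O[\kappa^3\varepsilon^{-3}\log(pq)]$ and resolves the squared singular values above $1/\kappa$. In general it therefore needs $\kappa$ of order $\tau^{-2}$. The methods of Ref. [2] lower the exponent but remain polynomial in $1/\tau$. When $1/\tau$ is small, classical algorithms with sampling access are only polynomially slower [5,6], and for several related tasks the gap is now known to be quartic up to logarithms [7]. A normalized $p\times p$ matrix with a flat spectrum, however, has singular values $p^{-1/2}$, so its meaningful thresholds are exponentially small in the number of qubits. The remaining question is whether a quantum computer that knows the loading circuit can threshold at *any* scale.

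This paper answers the question in two ways.

First, for nonuniform circuits with quantum advice, efficient SVT on the row register is possible at all thresholds exactly when EFI pairs do not exist (Theorem 1). EFI pairs are efficiently preparable states that are statistically far apart but computationally indistinguishable [8]. We use their nonuniform, infinitely-often version. The main step shows that, without EFI pairs, every efficiently preparable state is close to the Gibbs state of a Hamiltonian that such circuits can simulate. Phase estimation on this Hamiltonian reads singular values on a logarithmic scale, which removes the dependence on $\tau$.

Second, we treat the learning problem itself, with the hinge loss and with uniform algorithms. Without an offset, and with constant loss weight and prediction margin, SMM classification is in BQP for all such constants if and only if $\mathrm{QSZK}=\mathrm{BQP}$ (Theorem 2).

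The closest earlier work is in complexity theory. Bostanci *et al.* [9] related Uhlmann transformations to zero knowledge and commitments, and raised the problem of reducing low-fidelity instances to high-fidelity ones. Bostanci, Qian, Spooner, and Yuen [10] amplified weak EFI pairs whose computational advantage is below the square of their trace distance. In our nonuniform model, Theorem 1 covers every fidelity and every inverse-polynomial gap between advantage and distance. It is a quantum counterpart of the theorem of Impagliazzo and Luby on distributional inversion [11].

Several ingredients are borrowed. Turning false entropy into pseudorandomness by repetition and hashing comes from Ref. [12]. Quantum versions, and the link between EFI pairs and entropy gaps, appear in Refs. [13,14]. The duality between pseudoentropy and relative entropy is due to Vadhan and Zheng [15] in the classical case, and we use it with the matrix exponential update of Ref. [16]. The hardness half of Theorem 2 is a short deduction from Ref. [17]. Its containment half needs a new representation of thresholding by entropies.

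Section II fixes the models. Section III states the theorems and gives the algorithms, and Sec. IV concludes. The appendices complete the proofs.

## II. REVIEW OF SMMS AND STATE DISTINGUISHABILITY

### A. Notations

Matrices may be complex, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$. The Frobenius, nuclear, and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|$. We write $\mathrm{TD}(\rho,\sigma)=\frac12\|\rho-\sigma\|_*$ and $S(\rho)=-\operatorname{tr}\rho\ln\rho$.

If $A=\sum_k\sigma_ku_kv_k^\dagger$ is a singular value decomposition, let $\mathcal D_\tau(A)=\sum_k(\sigma_k-\tau)_+u_kv_k^\dagger$. The matrix $\mathcal D_\tau(B)$ is the unique minimizer in [18]

$$\min_W\Big\{\tfrac12\|W\|_F^2+\tau\|W\|_*-\langle W,B\rangle\Big\}=-\tfrac12\|\mathcal D_\tau(B)\|_F^2. \tag{1}$$

Being a proximal map, $\mathcal D_\tau$ is nonexpansive in the Frobenius norm.

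The vector $|A\rangle=\sum_{ij}a_{ij}|i\rangle|j\rangle$ occupies a row register and a column register. We say that $A$, and also the state $AA^\dagger$, has *size* $s\ge2$ if a circuit with at most $s$ qubits and $s$ one- and two-qubit gates prepares $|A\rangle$. In particular $\|A\|_F=1$. Clean ancillas only add zero rows and columns. Circuits that are inputs to decision problems use a fixed universal gate set, and we suppress exponentially small compilation errors.

An *assisted circuit* receives an advice state in addition to its input. The advice is uncorrelated with the input, but it and the circuit may depend arbitrarily on the instance. The size counts all gates and qubits. If the circuit accepts a state $\rho$ with probability $\operatorname{tr}O\rho$, we call $O$ its *acceptance operator*. Its *advantage* on $\rho,\sigma$ is $|\operatorname{tr}O(\rho-\sigma)|$. By the hybrid argument, advantage $a$ on $\rho^{\otimes N},\sigma^{\otimes N}$ gives advantage $a/N$ on $\rho,\sigma$, with the other copies supplied as advice.

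A Hermitian operator has *cost* $\Gamma$ if it equals $c_0I+c_1O$, where $|c_0|,|c_1|\le\Gamma$ and $O$ is the acceptance operator of an assisted circuit of size at most $\Gamma$. A real linear combination of such operators has cost polynomial in their number, costs, and coefficients. To see this, run one of the circuits at random and negate its answer if its coefficient is negative.

### B. Support matrix machines

Given normalized matrices $X_i$ with labels $y_i=\pm1$, the SMM classifier $W^*$ is the unique minimizer of

$$\Phi(W)=\tfrac12\|W\|_F^2+\tau\|W\|_*+\frac Cn\sum_{i=1}^n\big(1-y_i\langle W,X_i\rangle\big)_+ . \tag{2}$$

This is the model of Ref. [3] with the offset omitted and the loss written as an average.

Fix rational constants $C>0$ and $0<\gamma\le1$. An input to the problem $\mathrm{SMM}_{C,\gamma}$ consists of:

- a circuit mapping $|i\rangle|0\rangle$ to $|i\rangle|X_i\rangle$, and a Boolean circuit computing $y_i$;
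- a circuit preparing a test matrix $|X\rangle$;
- a rational $\tau>0$ written in binary.

The promise is $|\langle W^*,X\rangle|\ge\gamma$, and the task is to find the sign of $\langle W^*,X\rangle$. The numbers $n,p,q$ are powers of two. They and $1/\tau$ may be exponential in the input length.

### C. Zero knowledge and EFI pairs

All complexity classes here are classes of promise problems. We use three known facts about states given by circuits.

**(Z1)** For each fixed $0<\delta\le0.1$, deciding whether $\mathrm{TD}(\rho_0,\rho_1)\ge1-\delta$ or $\le\delta$ is QSZK-complete under many-one reductions [19].

**(Z2)** From pairs with trace distances $d_1,\dots,d_k$, the XOR construction efficiently gives a pair with distance $\prod_jd_j$. The tensor product gives a pair with distance between $\max_jd_j$ and $\sum_jd_j$ [19].

**(Z3)** Deciding whether $S(\rho_0)-S(\rho_1)\ge\frac12$ or $\le-\frac12$ is QSZK-complete [17]. Tensor powers make the value of this constant immaterial.

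In this paper an *EFI pair* is an infinite sequence of pairs of states, of sizes $s_1<s_2<\cdots$, each with trace distance at least $\frac12$. For every polynomial $P$ and all large $k$, no assisted circuit of size $P(s_k)$ may have advantage $1/P(s_k)$ or more on the $k$th pair.

The usual EFI pairs are uniformly generated and secure at all large parameters. They are equivalent to quantum bit commitments and follow from quantum-secure one-way functions [8]. After taking tensor powers, they are EFI pairs in our sense.

## III. COMPLEXITY OF THE QUANTUM SMM

### A. Reformulation as distinguishing problems

The routine of Ref. [4] performs phase estimation on the row register using extra copies of $AA^\dagger$, rotates an ancilla, and postselects. We allow any operation with the same access. An *$\varepsilon$-filter* for $(A,\tau)$ is an assisted circuit on the row register whose accepting branch $\mathcal F$ satisfies

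$$\big\|(\mathcal F\otimes\mathrm{id})(|A\rangle\langle A|)-|\mathcal D_\tau(A)\rangle\langle\mathcal D_\tau(A)|\big\|_*\le\varepsilon . \tag{3}$$

Both terms are unnormalized, so the ideal acceptance probability is $\|\mathcal D_\tau(A)\|_F^2$.

**Theorem 1.** The following statements are equivalent. Statements (a), (c), (d), and (e) range over all $s$, all matrices or states of size $s$, and all $0<\varepsilon<1$. "Polynomial" means bounded by one fixed polynomial in $s/\varepsilon$.

**(a)** *Thresholding.* Every $(A,\tau)$ with $\tau>0$ has an $\varepsilon$-filter of polynomial size, with a bound independent of $\tau$.

**(b)** EFI pairs, as defined in Sec. II C, do not exist.

**(c)** *Gibbs form.* Every $\rho$ is within trace distance $\varepsilon$ of a state $e^{-H}$, where $H$ has polynomial cost.

**(d)** *Helstrom measurement.* For every $\rho_0,\rho_1$, an assisted circuit of polynomial size has advantage at least $\mathrm{TD}(\rho_0,\rho_1)-\varepsilon$.

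**(e)** *Uhlmann transformation.* For every $A,B$ of the same shape, an assisted circuit of polynomial size on the row register maps $|A\rangle$ to a state $\omega$ with $\langle B|\omega|B\rangle^{1/2}\ge\|AB^\dagger\|_*-\varepsilon$.

The benchmarks in (d) and (e) are the optima over all quantum operations. Thus any inverse-polynomial shortfall of polynomial-size assisted circuits, in either task, already yields an EFI pair in our sense.

**Theorem 2.** For all fixed $C$ and $\gamma$, the problem $\mathrm{SMM}_{C,\gamma}$ lies in QSZK. The problem $\mathrm{SMM}_{1,1/4}$ is QSZK-hard under polynomial-time truth-table reductions, even with two training examples. Consequently, all these problems lie in BQP if and only if $\mathrm{QSZK}=\mathrm{BQP}$.

We will use (b) in the following form.

**(b′)** There is an increasing polynomial $P$ such that any two states of size $s$ with trace distance at least $\frac12$ are distinguished with advantage at least $1/P(s)$ by an assisted circuit of size $P(s)$.

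Clearly (b′) implies (b). If (b′) fails, choose a counterexample to $P(s)=s^k$ for each $k$. Their sizes tend to infinity, because every measurement on $s$ qubits has circuit size bounded in terms of $s$. A subsequence is then an EFI pair.

Section III B proves (b′)$\Rightarrow$(c), (c)$\Rightarrow$(a), and (c)$\Rightarrow$(d). Appendix A completes Theorem 1. Section III C and Appendix B prove Theorem 2.

### B. Algorithms

We need three tools, which are derived from standard techniques in Appendix C.

**Lemma 1.** Let $\rho$ be a state on $m\ge1$ qubits with entropy $S$, and let $u>0$. The eigenvalues of $\rho^{\otimes N}$ below $e^{-N(S+u)}$ sum to at most $9m^2/(Nu^2)$. Those above $e^{-N(S-u)}$ sum to at most $\exp[-Nu^2/(18m^2)]$.

**Lemma 2.** Let $\rho$ be a state on $\mathbb C^M\otimes\mathbb C^R$, where $M,R$ are powers of two. For a uniformly random Clifford unitary $U$, put $\rho_U=\operatorname{tr}_R(U\rho U^\dagger)$. Then

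$$\mathbb E\operatorname{tr}\rho_U^2\le\frac1M+\frac{\operatorname{tr}\rho^2}R,\qquad \mathbb E\,\|\rho_U-I/M\|_*\le\Big(\frac MR\operatorname{tr}\rho^2\Big)^{1/2}. \tag{4}$$

**Lemma 3.** Let $H$ have cost $\Gamma$, and let $f$ be an $L$-Lipschitz map from $\mathbb R$ to the unit sphere of $\mathbb R^3$. An assisted circuit of size $\mathrm{poly}(\Gamma,L,1/\delta)$ implements the isometry $\sum_of_o(H)\otimes|o\rangle$ with diamond-norm error $\delta$. Moreover, if $g:\mathbb R\to[0,K]$ is $K$-Lipschitz, then $g(H)$ is within $\delta$ in operator norm of an operator of cost $\mathrm{poly}(\Gamma,K,1/\delta)$.

#### 1. Construction of the Hamiltonian

Statement (b′) concerns two preparable states. The next lemma drops that requirement for one of them, provided it has more entropy.

**Lemma 4.** Assume (b′). There is $\eta=1/\mathrm{poly}(s/\varepsilon)$ with the following property. If $\rho$ has size $s$ and $\sigma$ is any state on the same qubits with $S(\sigma)\ge S(\rho)+\varepsilon$, then an assisted circuit of polynomial size has an acceptance operator with $\operatorname{tr}O(\sigma-\rho)\ge\eta$.

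*Proof.* Let $\rho$ have $m\le s$ qubits and entropy $S$. Put $N=\lceil c(s/\varepsilon)^3\rceil$ for a large constant $c$. Since $S+\varepsilon\le m\ln2$, there are powers of two $M,R$ with

$$MR=2^{Nm},\qquad e^{N(S+\varepsilon/2)}\le M/R\le4e^{N(S+\varepsilon/2)}.$$

Let $\zeta=\exp[-N\varepsilon^2/(288m^2)]$. By Lemma 1 with $u=\varepsilon/4$, the state $\sigma^{\otimes N}$ is within trace distance $\zeta$ of a state whose eigenvalues are at most $2e^{-N(S+3\varepsilon/4)}$. By Lemma 2, some Clifford unitary $U$ satisfies

$$\mathrm{TD}\big((\sigma^{\otimes N})_U,I/M\big)\le\zeta+\sqrt2\,e^{-N\varepsilon/8}\le3\zeta .$$

Fix this $U$. By Lemma 1, $\rho^{\otimes N}$ has weight at least $0.9$ on at most $e^{N(S+\varepsilon/4)}$ eigenvectors. After applying $U$ and the partial trace, this part has rank at most $Re^{N(S+\varepsilon/4)}\le Me^{-N\varepsilon/4}$. Hence $\mathrm{TD}((\rho^{\otimes N})_U,I/M)\ge\frac12$.

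Both $(\rho^{\otimes N})_U$ and $I/M$ have size $s'=O(N^2s^2)$, so (b′) distinguishes them with advantage $1/P(s')$. We have $\zeta\le e^{-cs/(288\varepsilon)}$, while $P(s')$ is polynomial in $cs/\varepsilon$. For large $c$, depending only on $P$, it follows that $3\zeta\le1/[2P(s')]$. We thus distinguish $\rho^{\otimes N}$ from $\sigma^{\otimes N}$ with advantage $1/[2P(s')]$. The hybrid argument gives $\eta=1/[2NP(s')]$, after negating the answer if necessary. ∎

The following nonuniform construction proves (b′)$\Rightarrow$(c). Write $\sigma_H=e^{-H}/\operatorname{tr}e^{-H}$. The relative entropy of $\rho$ with respect to $\sigma_H$ is

$$\Psi(H)=\operatorname{tr}\rho H+\ln\operatorname{tr}e^{-H}-S(\rho)\ge0 .$$

*Input.* A state $\rho$ of size $s$ on $m$ qubits, and $\varepsilon$.

*Output.* An operator $H$ of polynomial cost with $\Psi(H)\le\varepsilon$.

*Algorithm.*

(1) Set $H=0$.

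(2) If $\Psi(H)\le\varepsilon$, stop.

(3) Obtain $O$ from Lemma 4 with $\sigma=\sigma_H$, and replace $H$ by $H+\eta O$.

(4) Replace $H$ by $\beta H$, where $\beta\in[0,1]$ minimizes $\Psi(\beta H)$. Return to step (2).

*Analysis.* Whenever step (2) is reached, $\beta=1$ minimizes $\Psi(\beta H)$ on $[0,1]$. The derivative there is $\operatorname{tr}H(\rho-\sigma_H)$, which must be nonpositive. Therefore

$$\Psi(H)=\operatorname{tr}H(\rho-\sigma_H)+S(\sigma_H)-S(\rho)\le S(\sigma_H)-S(\rho). \tag{5}$$

So Lemma 4 applies in step (3). The Golden–Thompson inequality and $e^{-\eta O}\preceq I-\eta O+\eta^2I/2$ give

$$\Psi(H+\eta O)-\Psi(H)\le\eta\operatorname{tr}\rho O+\ln\operatorname{tr}(\sigma_He^{-\eta O})\le-\eta^2/2 .$$

Step (4) does not increase $\Psi$, and $\Psi(0)\le m$. There are thus at most $2m/\eta^2$ rounds.

The final $H$ is a combination of that many acceptance operators, with coefficients in $[0,\eta]$, so it has polynomial cost. So does its normalized version $H+(\ln\operatorname{tr}e^{-H})I$, since $|\ln\operatorname{tr}e^{-H}|\le m+\|H\|$. Pinsker's inequality gives $\mathrm{TD}(\rho,\sigma_H)\le\sqrt{\varepsilon/2}$. Replacing $\varepsilon$ by $\varepsilon^2$ proves (c).

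The intermediate Gibbs states enter only as advice. Statement (b′) is never applied to a circuit containing an earlier distinguisher, so the sizes do not compound from round to round.

#### 2. Thresholding algorithm

This algorithm proves (c)$\Rightarrow$(a).

*Input.* The row register of $|A\rangle$, a threshold $\tau$, and an operator $H$ from (c) such that $\sigma=e^{-H}$ and $\rho=AA^\dagger$ satisfy $\|\rho-\sigma\|_*\le(\varepsilon/8)^2$.

*Output.* The vector $|\mathcal D_\tau(A)\rangle$, in the sense of Eq. (3).

*Algorithm.*

(1) With $u(h)=\min(1,\tau e^{h/2})$, apply the isometry of Lemma 3 for

$$f=(f_1,f_2,f_3)=\big(1-u,\ \sqrt{2u-u^2},\ 0\big). \tag{6}$$

(2) Measure the outcome register and accept on outcome 1.

*Analysis.* Where $u<1$, the speed of $f$ is $(u/2)/\sqrt{2u-u^2}\le\frac12$, and elsewhere $f$ is constant. Thus $f$ is $\frac12$-Lipschitz for every $\tau$. Lemma 3 implements step (1) with error $\varepsilon/2$ and polynomial size.

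Write $A=\rho^{1/2}V$ with $V$ a partial isometry. Then $\mathcal D_\tau(A)=\mathcal D_\tau(\rho^{1/2})V$ and $f_1(H)\sigma^{1/2}=\mathcal D_\tau(\sigma^{1/2})$. Consequently,

$$f_1(H)A-\mathcal D_\tau(A)=\big[f_1(H)(\rho^{1/2}-\sigma^{1/2})+\mathcal D_\tau(\sigma^{1/2})-\mathcal D_\tau(\rho^{1/2})\big]V .$$

The Powers–Størmer inequality states that $\|\rho^{1/2}-\sigma^{1/2}\|_F^2\le\|\rho-\sigma\|_*$. Together with nonexpansiveness, it bounds the Frobenius norm of the right side by $\varepsilon/4$. The corresponding rank-one operators differ by at most $\varepsilon/2$ in nuclear norm, which proves Eq. (3).

#### 3. Optimal measurement

To prove (c)$\Rightarrow$(d), we may replace each $\rho_b$ by its approximation $\sigma_b=e^{-H_b}$, at a loss of $O(\varepsilon)$. We must measure the sign of $\Delta=\sigma_0-\sigma_1$. The two Hamiltonians need not commute, and the eigenvalues of $\Delta$ can span an exponential range. We therefore examine one scale at a time, from the largest down.

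Let the states have $m$ qubits. Put $J=m+1+\lceil\log_2(1/\varepsilon)\rceil$, $K=(J+1)^2/\varepsilon^2$, $t_j=2^{-j}$, and

$$\Delta_j=\min(\sigma_0,Kt_j)-\min(\sigma_1,Kt_j),$$

where the minimum is applied to eigenvalues. A state has at most $1/(Kt_j)$ eigenvalues above $Kt_j$, so

$$\operatorname{rank}(\Delta-\Delta_j)\le2/(Kt_j). \tag{7}$$

The function $h\mapsto\min(e^{-h}/t_j,K)$ is $K$-Lipschitz. Lemma 3 therefore supplies an operator $G_j$ of polynomial cost with $\|G_j-\Delta_j/t_j\|\le K^{-1/2}$. Finally, let $\theta(x)=\frac\pi2\min\{1,(|x|-1)_+\}$ and

$$(f_0,f_{+1},f_{-1})(x)=\big(\cos\theta(x),\ \mathbf 1_{x>0}\sin\theta(x),\ \mathbf 1_{x<0}\sin\theta(x)\big).$$

*Input.* One copy of $\sigma_0$ or $\sigma_1$.

*Output.* Accept or reject.

*Algorithm.*

(1) For $j=0,\dots,J$, apply $V_j'=\sum_of_o(G_j)\otimes|o\rangle$ and measure $o$. Stop at the first nonzero outcome.

(2) Accept with probability $(1+o)/2$, where $o$ is the last outcome.

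*Analysis.* Let $|v\rangle$ run over an eigenbasis of $\Delta$, with eigenvalues $x_v$. Attach a reference register and run step (1) coherently on

$$|\xi\rangle=\sum_v\sqrt{|x_v|}\,|v\rangle|v\rangle,\qquad\|\xi\|^2=\|\Delta\|_*\le2 .$$

Twice the signed advantage equals the expectation of $o\cdot\operatorname{sgn}x_v$ in the resulting vector, with $v$ read from the reference.

First consider the ideal procedure, which uses $V_j=\sum_of_o(\Delta/t_j)\otimes|o\rangle$. It never returns the wrong sign, and it returns the right sign whenever $|x_v|\ge2t_J$. Its expectation is therefore at least $\|\Delta\|_*-2^{m+1}t_J\ge\|\Delta\|_*-\varepsilon$. Also, only eigenvectors with $|x_v|\le4t_j$ reach its $j$th round.

We compare the two procedures through $r(x)=1/(x+i)$. For $|x|\le4$ and any real $x'$,

$$\|f(x')-f(x)\|\le2\min(1,|x'-x|)\le60\,|r(x')-r(x)| .$$

Expanding $|v\rangle$ in an eigenbasis of $G_j$ gives, when $|x_v|\le4t_j$,

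$$\|(V_j'-V_j)|v\rangle\|\le60\,\big\|[r(G_j)-r(\Delta/t_j)]|v\rangle\big\| .$$

By the resolvent identity and Eq. (7), the operator in brackets is $E+E'$, where $\|E'\|\le K^{-1/2}$ and $E$ has rank at most $2/(Kt_j)$ and norm at most 2. Hence

$$\sum_{|x_v|\le4t_j}|x_v|\,\|(V'_j-V_j)|v\rangle\|^2\le2\cdot60^2\big(4t_j\|E\|_F^2+2\|E'\|^2\big)=O(1/K). \tag{8}$$

Now telescope the difference between the procedures, using ideal rounds before round $j$ and actual rounds after it. Just before round $j$, the branch that has not stopped is $\sum_vc_v\sqrt{|x_v|}\,|v\rangle|v\rangle$, where $|c_v|\le1$ and $c_v=0$ unless $|x_v|\le4t_j$. By Eq. (8), the $j$th term has norm $O(K^{-1/2})$. The final vectors thus differ by $O[(J+1)K^{-1/2}]=O(\varepsilon)$.

Implement each $V_j'$ by Lemma 3 with error $\varepsilon/(J+1)$. The circuit has polynomial size and advantage $\mathrm{TD}(\rho_0,\rho_1)-O(\varepsilon)$. Rescaling $\varepsilon$ proves (d).

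### C. Classification

By Eq. (1), the SMM dual involves the matrices only through quantities $\|\mathcal D_\tau(B)\|_F^2$. We now express these through entropies.

Call a real function of an input *entropic* if, for every fixed $\varepsilon>0$, there are an integer $k\ge1$ and a polynomial-time procedure that outputs circuits for states $\omega,\omega'$ such that the function is within $\varepsilon$ of $[S(\omega)-S(\omega')]/k$.

Uniform limits of entropic functions are entropic. So are fixed rational linear combinations, by taking tensor products. Polynomial-time computable real functions of polynomially bounded magnitude are entropic, by using maximally mixed qubits.

**Lemma 5.** The quantity $\|\mathcal D_\tau(A)\|_F^2$ is an entropic function of the circuit for $A$ and the binary number $\tau$.

*Proof.* We may assume $\tau\le1$, since otherwise the quantity is zero. Fix a rational $0<\varepsilon<1$.

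*Changing the scale.* Pad $A$ with zero rows until it has $MR$ rows, where $M,R$ are powers of two with

$$\Lambda:=M\tau^2/R\in[\varepsilon^{-2},2\varepsilon^{-2}].$$

This needs polynomially many qubits. Let $\rho=AA^\dagger$. Apply a random Clifford unitary $U$ to the row register and move its $R$-dimensional factor to the column side. The resulting matrix $A_U$ satisfies $A_UA_U^\dagger=\rho_U$.

The $(l,l')$ block of $A_U^\dagger A_U$ is $A^\dagger U^\dagger(I\otimes|l\rangle\langle l'|)UA$, whose mean is $\delta_{ll'}A^\dagger A/R$. Lemma 2 gives

$$\mathbb E\,\big\|A_U^\dagger A_U-I_R\otimes A^\dagger A/R\big\|_F^2=\mathbb E\operatorname{tr}\rho_U^2-\frac{\operatorname{tr}\rho^2}R\le\frac1M . \tag{9}$$

Put $t=\tau^2/R$. The function $(\sqrt\lambda-\sqrt t)_+^2$ is 1-Lipschitz in $\lambda$. Its sum over the eigenvalues of $I_R\otimes A^\dagger A/R$ is $\|\mathcal D_\tau(A)\|_F^2$. Both matrices in Eq. (9) have trace one, so only their largest $\lfloor1/t\rfloor$ eigenvalues can contribute to such a sum. The Hoffman–Wielandt and Cauchy–Schwarz inequalities now give

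$$\Big|\,\|\mathcal D_\tau(A)\|_F^2-\frac1M\mathbb E\operatorname{tr}g_\Lambda(M\rho_U)\Big|\le\frac1{\sqrt{Mt}}\le\varepsilon,\qquad g_\Lambda(x)=(\sqrt x-\sqrt\Lambda)_+^2 . \tag{10}$$

The threshold now sits at a bounded multiple of the maximally mixed level $1/M$.

*Passing to entropies.* Let $\varphi(x)=x\ln x$. We claim that some finite rational combination of $1$, $x$, and functions $\varphi(x+r)$ with rational $r>0$ is within $\varepsilon(1+x)$ of $g_\Lambda(x)$ for all $x\ge0$.

Indeed, $g_\Lambda(x)/(1+x)$ is continuous on the compact interval $[0,\infty]$. The closed span of $1$ and the functions $1/(x+r)$, $r>1$, is an algebra by partial fractions. By the Stone–Weierstrass theorem it contains $g_\Lambda(x)/(1+x)$. Multiply an approximation by $1+x$, and use

$$\frac{1+x}{x+r}=1+\frac{1-r}{x+r}.$$

Finally, $1/(x+r)=\varphi''(x+r)$ is a uniform limit of second difference quotients of $\varphi$. This proves the claim. Since $g_\Lambda(x)/(1+x)$ depends continuously on $\Lambda$ in the supremum norm, a fixed finite list of combinations serves every $\Lambda\in[\varepsilon^{-2},2\varepsilon^{-2}]$.

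The eigenvalues of $M\rho_U$ have mean one, so the replacement changes the trace term in Eq. (10) by at most $2\varepsilon$. The terms $1$ and $x$ contribute constants. For the preparable state $\omega_{U,r}=(\rho_U+rI/M)/(1+r)$,

$$\frac1M\operatorname{tr}\varphi(M\rho_U+rI)=(1+r)\big\{\ln[M(1+r)]-S(\omega_{U,r})\big\}. \tag{11}$$

A Clifford unitary can be generated from a random seed in polynomial time with exponentially small bias [20]. The mean $\mathbb E\,S(\omega_{U,r})$ is then the joint entropy of the seed and $\omega_{U,r}$, minus the entropy of the seed. It is therefore entropic. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

Appendix B reduces classification to a constant number of comparisons between such quantities.

## IV. CONCLUSIONS

For data loaded by circuits, the dependence of quantum SVT on its threshold is tied exactly to cryptography. Assisted circuits on the row register can remove it if and only if nonuniform, infinitely-often secure EFI pairs do not exist. In particular, it cannot be removed if quantum-secure one-way functions exist. For the hinge-loss SMM without offset, at constant loss weight and margin, the corresponding condition for uniform algorithms is $\mathrm{QSZK}=\mathrm{BQP}$.

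Two questions remain open. The filters of Theorem 1 use advice that we do not know how to prepare, so we do not obtain a uniform version of that theorem. The containment in Theorem 2 is proved for constant $C$ and $\gamma$, and we do not know whether it extends to inverse-polynomial margins.

## APPENDIX A: PROOF OF THEOREM 1

Statement (d) with $\varepsilon=\frac14$ implies (b′). In view of Sec. III B, it remains to prove (a)$\Rightarrow$(b′) and (d)$\Leftrightarrow$(e).

*Proof of (a)$\Rightarrow$(b′).* Let $\rho_0,\rho_1$ have size $s$ and trace distance at least $\frac12$. Define

$$\omega=\frac12\sum_b|b\rangle\langle b|\otimes\rho_b,\qquad\omega'=\frac I2\otimes\frac{\rho_0+\rho_1}2 .$$

Then $\omega-\omega'=Z\otimes(\rho_0-\rho_1)/4$, where $Z$ is the Pauli matrix, so $\mathrm{TD}(\omega,\omega')\ge\frac14$. The state $\omega'$ is the product of the marginals of $\omega$. Their relative entropy is therefore $S(\omega')-S(\omega)$, which is at least $\frac18$ by Pinsker's inequality.

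Put $S=S(\omega)$ and $N=cs^2$ for a large integer constant $c$. Let $B,B'$ be matrices of the same shape and of polynomial size with $BB^\dagger=\omega^{\otimes N}$ and $B'B'^\dagger=\omega'^{\otimes N}$. Set

$$A=[B,\ B']/\sqrt2,\qquad\tau^2=e^{-N(S+1/16)} .$$

We have $\mathcal D_\tau(A)=EA$ for $E=\sum_k(1-\tau/\sigma_k)_+u_ku_k^\dagger$. Here $0\preceq E\preceq I$, $\operatorname{rank}E\le\tau^{-2}$, and $\|(I-E)A\|\le\tau$.

Apply Lemma 1 with $u=1/32$. Apart from weight $0.01$, the eigenvalues of $\omega'^{\otimes N}$ are at most $e^{-N(S+3/32)}$. Hence

$$\|EB'\|_F^2\le0.01+\tau^{-2}e^{-N(S+3/32)}\le0.02 .$$

Apart from weight $0.01$, the matrix $B$ is supported on at most $e^{N(S+1/32)}$ right singular vectors. Since $\|(I-E)B\|\le\sqrt2\,\tau$,

$$\|(I-E)B\|_F^2\le0.01+2\tau^2e^{N(S+1/32)}\le0.02 .$$

It follows that $\|EB\|_F^2-\|EB'\|_F^2\ge0.7$.

Take a $0.1$-filter for $(A,\tau)$. In Eq. (3), measure $Z$ on the column qubit that selects $B$ or $B'$. This shows that the filter's acceptance probabilities on $\omega^{\otimes N}$ and $\omega'^{\otimes N}$ differ by at least $0.7-0.2=0.5$. The hybrid argument gives advantage $1/(2N)$ on $\omega,\omega'$. By the formula for $\omega-\omega'$, fixing the first qubit to one of its two values gives advantage at least $1/N$ on $\rho_0,\rho_1$. ∎

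The last two implications use the known duality between transforming and distinguishing states [21].

*Proof of (d)$\Rightarrow$(e).* Let $\rho_\pm$ be the row states of the stacked matrices $\frac1{\sqrt2}\binom{A}{\pm B}$. Then

$$\rho_+-\rho_-=\begin{pmatrix}0&AB^\dagger\\BA^\dagger&0\end{pmatrix},\qquad\mathrm{TD}(\rho_+,\rho_-)=\|AB^\dagger\|_* .$$

Take $O$ from (d), oriented to favor $\rho_+$, and put $Y=2O-I$. Its lower left block satisfies

$$\langle B,Y_{10}A\rangle=\operatorname{tr}O(\rho_+-\rho_-)\ge\|AB^\dagger\|_*-\varepsilon .$$

Append a qubit $|0\rangle$ to the row register of $|A\rangle$. Apply Lemma 3 to $Y$, with $f_1(h)=(1-\varepsilon)h$, $f_2=\sqrt{1-f_1^2}$, and $f_3=0$ on $[-1,1]$, extended by constants. The Lipschitz constant is $O(\varepsilon^{-1/2})$. Discard the extra registers. The ideal output dominates $(1-\varepsilon)^2|Y_{10}A\rangle\langle Y_{10}A|$. Implementation error $\varepsilon^2$ therefore gives (e) with error $O(\varepsilon)$. ∎

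*Proof of (e)$\Rightarrow$(d).* Write $\rho_b=A_bA_b^\dagger$, padding to a common shape. Put $A=[A_0,A_1]/\sqrt2$ and $B=[A_0,-A_1]/\sqrt2$, so that $AB^\dagger=(\rho_0-\rho_1)/2$.

Purify the circuit given by (e) to a unitary $V$ with advice $|\alpha\rangle$. For some unit vector $|\beta\rangle$ on the discarded registers, the operator $E=\langle\beta|V|\alpha\rangle$ satisfies

$$\tfrac12\operatorname{Re}\operatorname{tr}E(\rho_0-\rho_1)=\langle B,EA\rangle\ge\mathrm{TD}(\rho_0,\rho_1)-\varepsilon .$$

Use the advice $(|0\rangle|\beta\rangle+|1\rangle|\alpha\rangle)/\sqrt2$. Apply $V$ controlled on the first qubit, and accept if that qubit is then found in $|+\rangle$. The acceptance probability on $\rho$ is $(1+\operatorname{Re}\operatorname{tr}E\rho)/2$, which proves (d). ∎

## APPENDIX B: PROOF OF THEOREM 2

*Containment.* Define $v(z)=\min_W[\Phi(W)-z\langle W,X\rangle]$. Strong convexity gives $\Phi(W)\ge v(0)+\frac12\|W-W^*\|_F^2$, and therefore

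$$\gamma\langle W^*,X\rangle\le v(0)-v(\gamma)\le\gamma\langle W^*,X\rangle+\gamma^2/2 . \tag{B1}$$

So $v(0)-v(\gamma)$ is at least $\gamma^2$ on positive instances and at most $-\gamma^2/2$ on negative ones. Put $\varepsilon=\gamma^2/16$.

Sample $\ell$ indices $i_1,\dots,i_\ell$ independently and uniformly. Let $\hat\Phi$ and $\hat v$ be the objective and value function for this sample. For $z\in\{0,\gamma\}$, comparison with $W=0$ shows that both the full and the sampled minimizers have Frobenius norm at most $R_0=2+\sqrt{2C}$. Symmetrization and the contraction inequality for Rademacher averages [22] give

$$\mathbb E\sup_{\|W\|_F\le R_0}|\Phi(W)-\hat\Phi(W)|\le4CR_0/\sqrt\ell .$$

For a suitable constant $\ell$, with probability at least $0.99$, we thus have $|\hat v(z)-v(z)|\le\varepsilon$ for both values of $z$. Call such a sample good.

Write each hinge term as a maximum over $a_j\in[0,1]$. The minimax theorem and Eq. (1) give $\hat v(z)=\max_{a\in[0,1]^\ell}u(a,z)$, where

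$$u(a,z)=\frac C\ell\sum_ja_j-\frac12\|\mathcal D_\tau(B_{a,z})\|_F^2,\qquad B_{a,z}=zX+\frac C\ell\sum_ja_jy_{i_j}X_{i_j} . \tag{B2}$$

The function $u$ is Lipschitz in $a$ in the maximum norm, with a constant depending only on $C$. Restricting $a$ to a fixed finite rational grid therefore loses at most $\varepsilon$.

For each grid point, $u(a,z)$ is an entropic function of the instance and the sample. To see this, put $\beta=C+\gamma$. By adding cancelling multiples of $X$, write $B_{a,z}$ as a combination of the given matrices with total absolute coefficient $\beta$. The standard linear-combination circuit prepares a state whose component with index register zero is $|B_{a,z}\rangle/\beta$.

Copy the flag "index nonzero" to both the row and the column register. Conditioned on this flag, create $k$ Bell pairs between the registers, where $2^{-k/2}\le\tau/\beta$. Up to zero rows and columns, the encoded matrix is

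$$\hat A=(B_{a,z}/\beta)\oplus\big(G\otimes2^{-k/2}I\big),\qquad\|G\|_F\le1 .$$

Thresholding at $\tau/\beta$ annihilates the second block. Hence $\|\mathcal D_\tau(B_{a,z})\|_F^2=\beta^2\|\mathcal D_{\tau/\beta}(\hat A)\|_F^2$, and Lemma 5 applies.

For a good sample, Eq. (B1) now gives the following alternatives, where $a,a'$ range over the grid:

- On a positive instance, some $a$ has $u(a,0)-u(a',\gamma)\ge\gamma^2/4$ for every $a'$.
- On a negative instance, every $a$ has $u(a,0)-u(a',\gamma)\le-\gamma^2/4$ for some $a'$.

Each of these differences is entropic. By (Z3) and (Z1), we can efficiently turn it into a pair of states. Their distance is at least $1-\delta$ if the difference is at least $\gamma^2/4$, and at most $\delta$ if the difference is at most $-\gamma^2/4$.

Following Sahai and Vadhan [23], combine these pairs by XOR over $a'$ and then by tensor product over $a$. For a small enough constant $\delta$, (Z2) gives distance at least $0.99$ in the positive case and at most $0.01$ in the negative case. Comparisons that violate their promise do not affect these bounds.

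Finally, let the preparing circuits draw the sample, perform this construction internally, and output the sample as a classical label. The trace distance is then the average over samples. It is at least $0.98$ or at most $0.02$, so (Z1) places the problem in QSZK.

*Hardness.* By (Z3), it suffices to estimate $S=S(AA^\dagger)$ within $0.1$ for a matrix $A$ of size $s$, using nonadaptive classification queries. Let $N=cs^2$ for a large integer constant $c$, and put

$$X_1=\frac{A^{\otimes N}\oplus1}{\sqrt2},\qquad X=\frac{2A^{\otimes N}\oplus(-1)}{\sqrt5}.$$

Train on $(X_1,+1)$ and $(-X_1,-1)$ with $C=1$. The loss is at least $1-\langle W,X_1\rangle$, with equality at $W=\mathcal D_\tau(X_1)$. By Eq. (1), this matrix is $W^*$. Thus, for $\tau\le2^{-10}$,

$$\langle W^*,X\rangle=\frac{2w-1+\sqrt2\,\tau}{\sqrt{10}},\qquad w=\sum_\lambda\lambda\Big(1-\frac{\sqrt2\,\tau}{\sqrt\lambda}\Big)_+, \tag{B3}$$

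where $\lambda$ ranges over the nonzero eigenvalues of $(AA^\dagger)^{\otimes N}$.

Write $\tau^2=e^{-N\theta}$. By Lemma 1, we have $w\ge0.98$ if $\theta\ge S+\frac1{20}$, and $w\le0.01$ if $\theta\le S-\frac1{20}$. The score in Eq. (B3) is then at least $0.3$ or at most $-0.3$, respectively.

Query $\tau=2^{-j}$ for all $10\le j\le N(s+1)$. The smallest $\theta$ that receives a positive answer is within $0.1$ of $S$, whatever the answers outside the promise. ∎

In these instances, measuring which block the normalized state $|\mathcal D_\tau(X_1)\rangle$ occupies gives the first block with probability above $0.45$ or below $0.02$, respectively. So a uniform polynomial-time algorithm that prepares thresholded states to trace distance $0.1$ would imply $\mathrm{QSZK}=\mathrm{BQP}$, even if it acts on both registers.

## APPENDIX C: PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Draw an eigenvalue $\lambda$ of $\rho$ with probability $\lambda$, and put $Z=-\ln\lambda\ge0$. Then $\mathbb EZ=S$ and $\Pr(Z\ge m+x)\le2^me^{-m-x}\le e^{-x}$. Hence $\mathbb EZ^2\le(m+\sqrt2)^2\le9m^2$. The first bound is Chebyshev's inequality for $N$ independent copies.

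For the second, nonnegativity gives $\mathbb Ee^{-\theta Z}\le\exp(-\theta S+9m^2\theta^2/2)$ for $\theta\ge0$. Apply Markov's inequality with $\theta=u/(9m^2)$. ∎

*Proof of Lemma 2.* The Clifford group is a unitary 2-design [20], so the standard decoupling calculation [24] gives

$$\mathbb E\operatorname{tr}\rho_U^2=\frac{M(R^2-1)+R(M^2-1)\operatorname{tr}\rho^2}{M^2R^2-1}.$$

This implies the first inequality. The second follows from $\|\rho_U-I/M\|_*^2\le M\operatorname{tr}\rho_U^2-1$. ∎

*Proof of Lemma 3.* Write $H=c_0I+c_1O$. Let $\alpha$ be the advice state, including ancillas. Let $\Pi$ be the accepting projector conjugated back through the circuit, so that $O=\operatorname{tr}_{\rm adv}[\Pi(I\otimes\alpha)]$.

Apply controlled-$e^{i\theta\Pi}$ with a fresh copy of $\alpha$, and discard that copy. Expanding to first order shows that this channel is within $O(\theta^2)$ of controlled-$e^{i\theta O}$ in diamond norm. This is the mechanism of Ref. [1]. Repeating it simulates controlled-$e^{\pm iO}$ with error $\delta'$ using $O(1/\delta')$ copies.

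Run phase estimation on $e^{iO}$ with accuracy $\delta/[(L+1)\Gamma]$ and failure probability $\delta^2$. Prepare the vector $f(\tilde h)$ in the outcome register, where $\tilde h$ is the resulting estimate of the eigenvalue of $H$. Then undo phase estimation. There are polynomially many possible estimates, so the values of $f$ can be built into the circuit.

With exact evolutions, an eigenvector $|v\rangle$ with eigenvalue $h$ is sent to within $3\delta$ of $|v\rangle|f(h)\rangle|0\rangle$. The errors for orthogonal eigenvectors of $O$ are orthogonal, so the same bound holds in operator norm. Substituting the simulated evolutions and rescaling $\delta$ proves the first claim.

For the second claim, take $f_1=\sqrt{(1+g/K)/3}$, $f_2=\sqrt{1-f_1^2}$, and $f_3=0$. This map is $O(1)$-Lipschitz. Implement it with error $\delta/(3K)$ and accept on outcome 1. The acceptance operator $O'$ satisfies $\|K(3O'-I)-g(H)\|\le\delta$. ∎

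## References

[1] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[2] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of STOC* (2019), arXiv:1806.01838.

[3] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li, in *Proceedings of ICML* (2015), pp. 938–947.

[4] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **96**, 032301 (2017).

[5] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, arXiv:1910.06151.

[6] A. Bakshi and E. Tang, arXiv:2303.01492.

[7] S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul, arXiv:2610.42069.

[8] Z. Brakerski, R. Canetti, and L. Qian, in *Proceedings of ITCS* (2023), arXiv:2209.04101.

[9] J. Bostanci, Y. Efron, T. Metger, A. Poremba, L. Qian, and H. Yuen, arXiv:2306.13073.

[10] J. Bostanci, L. Qian, N. Spooner, and H. Yuen, in *Proceedings of STOC* (2024), arXiv:2311.10681.

[11] R. Impagliazzo and M. Luby, in *Proceedings of FOCS* (1989), pp. 230–235.

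[12] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, SIAM J. Comput. **28**, 1364 (1999).

[13] D. Khurana and K. Tomer, "Commitments from quantum one-wayness," in *Proceedings of STOC* (2024).

[14] B. Cavalar *et al.*, "A meta-complexity characterization of minimal quantum cryptography," preprint (2025).

[15] S. Vadhan and C. J. Zheng, in *Proceedings of STOC* (2012), pp. 817–836.

[16] K. Tsuda, G. Rätsch, and M. K. Warmuth, J. Mach. Learn. Res. **6**, 995 (2005).

[17] A. Ben-Aroya, O. Schwartz, and A. Ta-Shma, Theory Comput. **6**, 47 (2010).

[18] J.-F. Cai, E. J. Candès, and Z. Shen, SIAM J. Optim. **20**, 1956 (2010).

[19] J. Watrous, in *Proceedings of FOCS* (2002), pp. 459–468; SIAM J. Comput. **39**, 25 (2009).

[20] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans. Inf. Theory **48**, 580 (2002).

[21] S. Aaronson, Y. Atia, and L. Susskind, arXiv:2009.07450; M. Hhan, T. Morimae, and T. Yamakawa, in *Proceedings of EUROCRYPT* (2023).

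[22] P. L. Bartlett and S. Mendelson, J. Mach. Learn. Res. **3**, 463 (2002).

[23] A. Sahai and S. Vadhan, J. ACM **50**, 196 (2003).

[24] A. Abeyesinghe, I. Devetak, P. Hayden, and A. Winter, Proc. R. Soc. A **465**, 2537 (2009).
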